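# How Many Layers Does Generalized Linear Attention Need? A Tree Criterion, Tight up to Logarithms, for Finite Families of Weak-Signal Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep transformer can let what one layer learns decide what the next layer measures. Examples suggest that this pays off when the prior over tasks is hierarchical. Is hierarchy the only reason that depth is needed? We study generalized linear attention transformers of fixed depth $L$ with arbitrary feedforward blocks. We work in the weak-signal regime, where each of the $N$ tokens has likelihood ratio $1\pm N^{-1/2+o(1)}$, with function vectors of $N^{o(1)}$ bits. For every prior on a finite task set $\Theta$ and every bounded loss, $L$ layers fail if and only if the prior contains a *hidden tree* of height $L$. The two directions match up to $\varepsilon$ in loss, a factor $O(L)$ in communication and a factor $O(L\log|\Theta|/\varepsilon^2)$ in context length, provided the budget is at least of order $\log|\Theta|\log N$ bits. The proof rests on an asymptotically exact universality theorem. In this regime, for any token distribution and dimension, such a transformer is equivalent to $L$ rounds of linear measurements in Gaussian noise, at $\frac12\log_2N$ bits per measurement. We also prove a tree criterion for finite families of arbitrary signal strength, when the context is infinite and the heads are noisy.

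## I. Introduction

In in-context learning (ICL), a network receives samples that share a latent task and must infer enough about the task to make a prediction. Raj and Reddy [1] proposed viewing this as distributed inference. In their *generalized linear attention transformer*, a feedforward block embeds each token, attention averages the embeddings, and the average is appended to a function vector that steers the next layer.

They analyzed linear regression with embeddings of the form $yWx$, for which each layer measures the task linearly in Gaussian noise. Depth gave no gain for a Gaussian prior. For a tree-shaped prior, scaling arguments and experiments showed a gain, which they attributed to its hierarchical structure.

Other embeddings, other tasks or other priors might behave differently from these two examples. We therefore ask: **which property of a task distribution determines how many layers it needs?**

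### A. Related Work

*Depth separations.* Lower bounds on depth are known for particular problems, such as multi-hop retrieval with kernel attention [2]. Interaction is also known to be necessary for particular distributed estimation problems [3, 4]. Our lower bound is an instance of round elimination [5]. Our upper bound shows that, in the settings studied here, this method is complete up to logarithmic factors.

*General characterizations.* Feldman [6] characterized statistical query complexity without a limit on rounds. There are also general characterizations of non-interactive locally private query answering [7] and of non-adaptive compressed sensing with a prior [8]. We borrow the use of minimax duality and random projections from this literature. We know of no earlier criterion of this kind for each intermediate number of rounds.

*Finite-precision sums.* Averages computed precisely enough reveal individual samples and escape statistical query bounds [9], so the central limit theorem alone cannot describe pooling. The closest results to our universality theorem concern sketching:

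- Hosseini, Lovett and Yaroslavtsev [10] extract linear sketches from large Fourier coefficients.
- Gribelyuk et al. [11] turn an integer sketch of a discrete Gaussian input into a real sketch with four times as many rows.
- Jiang, Liu and Yu [12] turn a turnstile algorithm for a smooth problem into a sketch with logarithmically fewer rows than the algorithm has bits.

We use the Fourier viewpoint of [10] and a pigeonhole argument akin to that of [11]. Our theorem treats arbitrary token laws and several adaptive rounds on the same data. It preserves the noise level and has the sharp constant. Its form is that of a Le Cam limit experiment [13].

### B. Summary of Contributions

- **A necessary and sufficient condition for depth.** For finite families of weak-signal tasks and budgets above a logarithmic threshold, hidden trees determine the optimal loss at each fixed depth, up to the factors stated in the abstract (Theorem 1). Theorem 2 is an analogue for strong signals, infinite context and noisy heads.
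- **Universality of linear measurements.** For weak signals, fixed depth and subpolynomial budgets, arbitrary embeddings are asymptotically as powerful as linear Gaussian measurements, and no more (Theorem 3).
- **The two priors of [1], for all embeddings.** In the same limit, depth gives no gain for Gaussian priors. For the tree prior we find the low-noise error exponent at every fixed depth.

## II. In-context learning with a finite function vector

**Tasks.** Tokens lie in a standard Borel space with a reference law $p_0$. Let $\mathcal H=L^2(p_0)$. A task is a mean-zero function $\theta\in\mathcal H$, drawn from a prior $\rho$. The context $z_1,\dots,z_N$ is i.i.d. from
$$p_\theta=(1+\theta/\sigma)\,p_0,\qquad\text{and we set }\ \tau^2=\sigma^2/N. \tag{1}$$
The tasks are *weak* if $\|\theta\|_\infty\le\kappa\tau$, where $1\le\kappa=N^{o(1)}$. The token space, the prior and $\tau$ may all vary with $N$.

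No parametric form is assumed. For example, $\theta(x,y)=y\,c(x)$ describes noisy binary classification with any concept class. The regression limit of [1], and local perturbations of any smooth parametric model, reduce to (1) (App. C).

The network's output $a$ may be an entire predictive rule. It incurs a loss $\mathcal L(\theta,a)\in[0,1]$.

**Transformers.** At layer $\ell\le L$, the function vector $\Phi_{\ell-1}$ determines a list of heads. A head consists of an arbitrary measurable embedding $\lambda$ with values in $[0,1]$ and a precision $b\ge1$. It appends to the function vector the $b$-bit number
$$\Big\lfloor (2^b-1)\,\frac1N\sum_{i}\lambda(z_i)+U\Big\rfloor ,$$
where $U$ is a fresh uniform variable on $[0,1)$. This is unbiased rounding. Exact sums of fixed-point embeddings are a special case, obtained by scaling $\lambda$ so that the first term is an integer.

The precisions sum to at most $B$ on every run, and the output is any function of $\Phi_L$. Let $\mathcal R_L(B)$ be the infimum of the expected loss over such transformers.

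**Measurement schemes.** Let $Y=\theta+\tau\xi$, where $\xi$ is Gaussian white noise on $\mathcal H$. In each of $L$ rounds, a *scheme* chooses directions $u\in\mathcal H$ using its earlier readings, and reads $\langle u,Y\rangle$. Let $\mathcal R_L^{\rm lin}(M)$ be the optimal loss with at most $M$ readings in total. We may take the directions to be orthonormal, and then each reading has fresh noise.

Transformers and schemes may use a random seed. Fixing the best seed does not increase the loss, so whenever we simulate one of them we take its seed to be fixed.

## III. Hidden trees and the role of depth

**Trees.** A *tree of height $L$* for $\rho$ is a sequence of finite-valued random variables $Z_1,\dots,Z_L$, jointly distributed with $\theta$, in which $Z_{\ell-1}$ is a function of $Z_\ell$. We take $Z_0$ to be constant. Equivalently, it writes $\rho$ as a mixture of mixtures, $L$ levels deep. Its *residual* is the Bayes loss of an observer who is told the leaf $Z_L$.

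**Visibility.** Let $\|\Sigma\|_{(M)}$ denote the sum of the $M$ largest eigenvalues of $\Sigma$. The *visibility* of a tree is
$$v=\sum_{\ell=1}^L\mathbb E\|\Sigma_\ell\|_{(M)},\qquad \Sigma_\ell=\mathbb E\big[\operatorname{Cov}(\theta\mid Z_\ell)\,\big|\,Z_{\ell-1}\big].$$
The average over children is taken before the eigenvalues. Visibility can therefore be small even when each child retains much uncertainty, provided different children keep it in different directions. A layer may then discover which child it is in, but it cannot see further down.

Let $\mathcal T_L(M,\delta)$ be the supremum of the residual over trees of visibility at most $\delta$, or zero if there are none. It depends only on the prior and the loss.

**Theorem 1 (tree criterion).** *Fix $L$. Let the tasks be weak and let $M=N^{o(1)}$ be a positive integer.*

*(a) For every prior and every $\varepsilon>0$,*
$$\mathcal R_L\big(\tfrac14M\log_2N\big)\ \ge\ \mathcal T_L\big(M,\,4\varepsilon^2\tau^2\big)-\varepsilon-o(1).$$

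*(b) If the prior is supported on a finite set $\Theta$ with $|\Theta|\ge2$, and $M\ge7\log|\Theta|$, then*
$$\mathcal R_L\big(LM\log_2N\big)\ \le\ \mathcal T_L\big(M,\,514\,L\tau^2\log|\Theta|\big)+o(1).$$

Both bounds have the same depth $L$. Since $\tau^2=\sigma^2/N$, their visibility thresholds differ by a factor $O(L\log|\Theta|/\varepsilon^2)$ in context length. Part (a) says that a hidden tree defeats $L$ layers. Part (b) says that whenever $L$ layers fail, the prior contains such a tree.

**Strong signals.** The same principle holds for any signal strength when the noise comes from the heads. Let $\{p_\theta\}_{\theta\in\Theta}$ be any finite family of laws, and let the context be infinite. Suppose each layer has $d$ heads. Each returns $\mathbb E_{p_\theta}\lambda$ plus independent $\mathcal N(0,\nu^2)$ noise, for an arbitrary $\lambda$ with values in $[0,1]$. Call the optimal loss $\mathcal R'_L(d)$. Define $\mathcal T'_L(\delta)$ as above, using the visibility
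$$v'=\sum_\ell\mathbb E\,\sup_\lambda\mathbb E\big[\operatorname{Var}(\mathbb E_{p_\theta}\lambda\mid Z_\ell)\,\big|\,Z_{\ell-1}\big].$$

**Theorem 2.** *In this model, for $|\Theta|\ge2$, all $L,d\ge 1$ and all $\nu,\varepsilon>0$,*
$$\mathcal T'_L\big(4\varepsilon^2\nu^2/d\big)-\varepsilon\ \le\ \mathcal R'_L(d)\ \le\ \mathcal T'_L\big((16\nu^2+5)L\log|\Theta|/d\big).$$

Appendix A proves Theorem 2 and the version of Theorem 1 for measurement schemes. The harder step is to pass from schemes to transformers.

## IV. Pooling is adaptive linear measurement

Say that one procedure *simulates* another if their outputs are within $N^{-c}$ in total variation for every task with $\|\theta\|_\infty\le\kappa\tau$.

**Theorem 3 (universality).** *Fix $L$ and $\eta\in(0,1)$, and let $M,\kappa\le N^{o(1)}$. There is $c=c(L,\eta)>0$ such that the following hold for all large $N$ and every $p_0$.*

*(a) If $B\le(1-\eta)(M+1)\cdot\frac12\log_2N$, every $L$-layer transformer with $B$ bits is simulated by an $L$-round scheme with $M$ measurements.*

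*(b) If $B\ge(1+\eta)M\cdot\frac12\log_2N$, every $L$-round scheme with $M$ measurements is simulated by an $L$-layer transformer with $B$ bits.*

The proof is in App. B. In particular, for weak tasks and any fixed non-integer $\beta>0$,
$$\mathcal R_L\big(\tfrac\beta2\log_2N\big)=\mathcal R_L^{\rm lin}\big(\lfloor\beta\rfloor\big)+o(1). \tag{2}$$
Higher precision lets a head carry more linear measurements, and asymptotically it gives nothing else. The token laws affect the optimal loss only through the inner products $\langle\theta,\theta'\rangle$.

The next two results hold for any smooth local model as in App. C, including regression. The loss is $\|\theta-\hat\theta\|^2$, and we let $N\to\infty$ first, with $B=\frac\beta2\log_2N$ and $M=\lfloor\beta\rfloor$ as in (2).

### A. Gaussian Prior

**Corollary 4.** *Let $\rho=\mathcal N(0,C_0)$ on $\mathbb R^K$, with eigenvalues $c_1\ge c_2\ge\cdots$. At every fixed depth, the optimal loss converges to*
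$$\operatorname{Tr}C_0-\sum_{i\le \min(M,K)}\frac{c_i^2}{c_i+\tau^2}.$$

This is the one-layer value found in [1] for linear embeddings. No choice of feedforward blocks or fixed depth improves on it.

### B. Tree Prior

The tree prior of [1] has uniform spins $s_1,\dots,s_h\in\{\pm1\}$ and
$$\theta=\kappa_0\sum_{m=0}^{h-1}\alpha^{m/2}s_{m+1}e_{s_1\dots s_m}.$$
Here $0<\alpha<1$, the vectors $e_{s_1\dots s_m}$ are orthonormal, and $\kappa_0$ makes $\|\theta\|=1$.

**Corollary 5.** *Fix $\alpha$ and $L$, and define $m^\star$ by $\alpha^{m^\star}=\tau^2$. Let $\tau\to0$ with $h\ge m^\star$ and $m^\star\le M\le\tau^{-o(1)}$. The limiting optimal loss is*
$$\tau^{2(1-q^L)+o(1)},\qquad q=\frac{\log2}{\log(2/\alpha)}.$$

The non-adaptive and adaptive cutoffs estimated in [1] correspond to $L=1$ and $L\to\infty$. Each additional layer strictly improves the exponent.

## V. Discussion

For finite families of weak-signal tasks, and within the stated factors, hierarchy is the only obstruction to shallow inference by pooling. The hierarchy need not be apparent in the definition of the prior. The proof of Theorem 1(b) constructs it.

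Our results concern what a network can represent. They say nothing about training or about the size of the feedforward blocks. They assume position-independent embeddings and pooling over the whole context. The case of strong signals with a finite context remains open.

The theory also does not extend to softmax attention. Let $p_0$ be uniform on $\{1,\dots,K\}\times\{\pm1\}$, let $\theta_j=\sqrt K\,y\,\mathbf 1[x=j]$ with $j$ uniform, and let $\tau^{-2}=100\log K$. The tree with constant $Z_\ell$ has visibility at most $LM/K$, so pooling cannot identify $j$ unless $LM\gtrsim K/\log K$. Two sharp softmax layers can. In the first, each token averages the labels of the tokens that share its $x$. The second selects the largest average. Thus exchangeability alone does not make pooling sufficient, a possibility raised in [1].

## Appendix A: Proofs of the tree criteria

We show that
$$\mathcal R^{\rm lin}_L(M)\ge\mathcal T_L(M,4\varepsilon^2\tau^2)-\varepsilon,\qquad \mathcal R^{\rm lin}_L(LM)\le\mathcal T_L(M,514L\tau^2\log|\Theta|),$$
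the second under the hypotheses of Theorem 1(b). Theorem 3 with $\eta=1/2$ then gives Theorem 1.

### 1. A hidden tree defeats every scheme

Let a scheme measure the orthonormal rows of $W_\ell$ in round $\ell$. Consider a second process in which round $\ell$ measures $\mu_\ell=\mathbb E[\theta\mid Z_\ell]$ in place of $\theta$, with fresh noise.

In this process $W_\ell$ depends only on $Z_{\ell-1}$ and independent noise. By the chain rule, its Kullback–Leibler divergence from the true process is
$$\frac1{2\tau^2}\sum_\ell\mathbb E|W_\ell(\theta-\mu_\ell)|^2=\frac1{2\tau^2}\sum_\ell\mathbb E\operatorname{Tr}(W_\ell\Sigma_\ell W_\ell^*)\le\frac v{2\tau^2}.$$
By Pinsker's inequality, the two joint laws of task, tree and output satisfy
$$\mathrm{TV}\le\sqrt v/(2\tau). \tag{3}$$
In the second process the output is independent of $\theta$ given $Z_L$, so its loss is at least the residual. This proves the first inequality.

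### 2. A scheme whose history is a hidden tree

Work in the span of $\Theta$. Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{Tr}Q\le M\}$, so that $\|\Sigma\|_{(M)}=\max_{Q\in\mathcal Q}\operatorname{Tr}Q\Sigma$.

**A subspace for each $Q$.** For each $Q\in\mathcal Q$ there is a subspace $W$ of dimension at most $M$ with
$$\langle\Delta,Q\Delta\rangle\le64|P_W\Delta|^2\quad\text{for all }\Delta\in\Theta-\Theta. \tag{4}$$
To see this, let $G$ be a standard Gaussian matrix with $M$ rows. The Gordon–Chevet inequality gives $\mathbb E\|GQ^{1/2}\|\le\sqrt{M\|Q\|}+\sqrt{\operatorname{Tr}Q}\le2\sqrt M$. So $\|GQ^{1/2}\|\le4\sqrt M$ with probability at least $1/2$.

Also $\Pr(\chi^2_M\le M/4)\le e^{-0.3M}<|\Theta|^{-2}$. So, with probability above $1/2$, every $\Delta$ satisfies $|GQ^{1/2}\Delta|^2\ge M\langle\Delta,Q\Delta\rangle/4$. When both events hold, the row space of $GQ^{1/2}$ satisfies (4).

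**The scheme.** Round $\ell$ measures a subspace $W_\ell$ of dimension at most $M$, drawn from a finitely supported law that depends on $Z_{\ell-1}$. Put
$$U_\ell=W_1+\dots+W_\ell,\qquad\hat\theta_\ell=\arg\min_{\theta'\in\Theta}|P_{U_\ell}(Y-\theta')|,\qquad Z_\ell=(Z_{\ell-1},W_\ell,\hat\theta_\ell).$$

To choose the law, fix a value of $Z_{\ell-1}$. Let $\Delta_W$ be the error $\hat\theta_\ell-\theta$ that would result from choosing $W$, and set
$$\pi(W,Q)=\mathbb E\big[\langle\Delta_W,Q\Delta_W\rangle-64|P_{U_{\ell-1}+W}\Delta_W|^2\,\big|\,Z_{\ell-1}\big].$$
This is affine in $Q$. By (4), each $Q$ has a response $W$ with $\pi\le0$. By compactness of $\mathcal Q$, finitely many responses suffice to ensure $\pi<\tau^2$. The minimax theorem gives one mixture of them with expected payoff at most $\tau^2$ against every $Q$. We use that mixture.

Write $\Delta_\ell=\hat\theta_\ell-\theta$. Since $Z_\ell$ determines $\hat\theta_\ell$, we have $\Sigma_\ell\preceq\mathbb E[\Delta_\ell\Delta_\ell^\top\mid Z_{\ell-1}]$. Hence
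$$\mathbb E\|\Sigma_\ell\|_{(M)}\le64\,\mathbb E|P_{U_\ell}\Delta_\ell|^2+\tau^2 .$$

**The least-squares error.** Fix $\theta$ and $\theta'$, and let $D=P_{U_\ell}(\theta'-\theta)$. Conditioning round by round shows that
$$\mathbb E\exp\Big(\frac{\langle D,\xi\rangle}{2\tau}-\frac{|D|^2}{8\tau^2}\Big)=1 .$$
When $\theta'=\hat\theta_\ell$, optimality gives $\langle D,\xi\rangle\ge|D|^2/(2\tau)$, so the exponent is at least $|D|^2/(8\tau^2)$. Summing over $\theta'$ and applying Jensen's inequality gives
$$\mathbb E|P_{U_\ell}\Delta_\ell|^2\le8\tau^2\log|\Theta|. \tag{5}$$
The tree $(Z_\ell)$ therefore has visibility at most $514L\tau^2\log|\Theta|$. The scheme knows $Z_L$, so it attains the residual of this tree. This proves the second inequality. ∎

### 3. Proof of Theorem 2

For the lower bound, replace $\mathbb E_{p_\theta}\lambda$ in layer $\ell$ by its conditional mean given $Z_\ell$. The divergence is at most $dv'/(2\nu^2)$, and we conclude as in App. A.1.

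For the upper bound, write $\Delta(\lambda)=\mathbb E_{p_{\theta'}}\lambda-\mathbb E_{p_\theta}\lambda$. Given a finitely supported law $\mu$ on embeddings, draw $d$ heads from it independently. For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Markov's inequality and a union bound over pairs $\theta,\theta'$ thus give heads with
$$\sum_{j\le d}\Delta(\lambda_j)^2\ge\tfrac d2\,\mathbb E_{\lambda\sim\mu}\Delta(\lambda)^2-2\log|\Theta|\quad\text{for all pairs}.$$

Take $\theta'$ to be the least-squares estimate from these heads. As in (5), the left side has mean at most $8\nu^2\log|\Theta|$. So $\mathbb E_\mu\Delta(\lambda)^2$ has mean at most $(16\nu^2+4)\log|\Theta|/d$, for every $\theta$.

This payoff is linear in the matrix $\mathbb E_\mu uu^\top$, where $u=(\mathbb E_{p_\theta}\lambda)_{\theta\in\Theta}$. These matrices form a compact convex set. At each node, the minimax argument of App. A.2 gives one random choice of heads that achieves $(16\nu^2+5)\log|\Theta|/d$ against every $\lambda$. The history of heads and estimates is the required tree. ∎

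## Appendix B: Proof of universality

Put $f=\theta/\tau$. Tokens then have law $(1+f/\sqrt N)p_0$ with $\|f\|_\infty\le\kappa$, and schemes observe $f+\xi$. Expectations are under $p_0$ unless stated otherwise.

*Small* means at most $N^{-c}$. *With overwhelming probability* (w.o.p.) means except with probability $\exp(-N^c)$. The constant $c>0$ depends only on $L$ and $\eta$, and may change between uses. Every $N^{o(1)}$ factor below is bounded by a fixed polynomial in $M$, $\kappa$ and $\log N$. The estimates are therefore uniform, and we may take unions of $\exp(N^{o(1)})$ exceptional events.

Let $S_g=N^{-1/2}\sum_ig(z_i)$ and $\Lambda_f=\prod_i(1+f(z_i)/\sqrt N)$. Independence, Taylor expansion and Hoeffding's inequality give
$$\mathbb E\Lambda_f^2\le e^{\kappa^2},\qquad\log\Lambda_f=S_f-\tfrac12\|f\|^2+\text{small}\quad\text{w.o.p.} \tag{6}$$
By Cauchy–Schwarz, an event that holds w.o.p. under $p_0$ also does so under every task.

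We use the following theorem of Zaitsev [14], in the form stated in [15, Eq. (1.1)].

> Let $Y_i\in\mathbb R^k$ be independent and centered, with $|Y_i|\le b$. For each $\delta>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than $\delta$ with probability at most $C_1k^2\exp(-C_2\delta/(k^2b))$. The constants $C_1,C_2>0$ are universal.

### 1. Soft schemes

In round $\ell$, a *soft scheme* chooses an operator $A_\ell:\mathcal H\to\mathbb R^{k_\ell}$ and observes $O_\ell=A_\ell f+\zeta_\ell$, with fresh standard Gaussian noise $\zeta_\ell$. The stacked operator $A=(A_1,\dots,A_L)$ must satisfy $\|A\|\le1$ on every run. Its rows are functions in $\mathcal H$, and we always have $N^{o(1)}$ of them. An ordinary scheme is a soft scheme with orthonormal rows. We need three facts.

**Perturbation.** Replace each $A_\ell$ by an operator $A'_\ell$ determined by the same past. If $|(A-A')f|\le\epsilon$ on every run, the law of the observations changes by at most $\epsilon/2$ in total variation. This follows from the chain rule and Pinsker's inequality.

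**Dilation.** Suppose the rows span at most $M$ dimensions on every run. Then an ordinary $L$-round scheme with $M$ measurements can run the soft scheme exactly.

Indeed, let $C$ be the lower-triangular Cholesky factor of $I-AA^*$. Its first $j$ rows depend only on the first $j$ rows of $A$. The rows of $(A,C)$ are orthonormal. So, for an independent Gaussian seed $\zeta$, the successive entries of $A(f+\xi)+C\zeta$ have fresh standard noise. A row needs to be measured only when it leaves the span of the earlier ones.

**Trimming.** Let $A_\ell(z)$ be the vector of row values at $z$. For $0<\gamma<1$, define
$$\Omega_\ell=\{z:|A_i(z)|\le\gamma^{-i}\text{ for all }i\le\ell\},\qquad\tilde A_\ell=A_\ell\mathbf 1_{\Omega_\ell},\qquad A^\circ=A\mathbf 1_{\Omega_L}.$$
Then $\tilde A_\ell$ depends only on $A_1,\dots,A_\ell$, we have $\|A^\circ\|\le1$, and
$$|(\tilde A-A)f|+\|\tilde A-A^\circ\|\le N^{o(1)}\gamma. \tag{7}$$
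To check this, note that $p_0(|A_i|>\gamma^{-i})\le k_i\gamma^{2i}$ by Markov's inequality. This bounds $\|f\mathbf 1_{\Omega_\ell^c}\|$, and hence the first term. For the second, the rows of $\tilde A_\ell-A^\circ_\ell$ are bounded by $\gamma^{-\ell}$. They are supported on $\Omega_\ell\setminus\Omega_L$, which has probability at most $N^{o(1)}\gamma^{2\ell+2}$.

### 2. Reduction to sums in finite groups

Fix a small constant $a>0$. For a head of precision $b$, let $\delta_0=2^{-b}N^{1/2-2a}$ and write $\lambda=\delta_0\lfloor\lambda/\delta_0\rfloor+e$. By Hoeffding's inequality, the following hold w.o.p. for all $\exp(N^{o(1)})$ heads that the network might use:

- The average of $e$ is within $2^{-b}N^{-a}$ of $\mathbb Ee$.
- The sum of $\lfloor\lambda/\delta_0\rfloor$ is within $2^bN^{3a}$ of its mean under $p_0$.

So the residue of this sum modulo $\lceil3\cdot2^bN^{3a}\rceil$ determines the average of $\lambda$ to within $2^{-b}N^{-a}$. Rounding this estimate with the same $U$ reproduces the head's output, except with probability $N^{-a}$.

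If $\delta_0>1$, the sum vanishes and no residue is needed. Otherwise $b\ge(\frac12-2a)\log_2N$, so the residue takes $b(1+O(a))$ bits.

Choose $a$ small enough, halve $\eta$, and condition on the rounding variables. It now suffices to simulate a *modular network*. This is a decision tree of depth $L$ in which each node sums an embedding with values in a finite abelian group and branches on the sum. Along each path the product $G$ of the groups satisfies
$$|G|\le N^{(1-\eta)(M+1)/2}.$$
The tree has $\exp(N^{o(1)})$ nodes.

Split the context into $m=\lfloor N^{\eta/8}\rfloor$ blocks of size $n=\lfloor N/m\rfloor$. We may assume $N=mn$. The leftover tokens can be replaced by draws from $p_0$ at a small cost in total variation, and the resulting rescaling of $f$ is a small perturbation.

From now on let $a=\eta/8$ and $r=\lceil(1-\eta/2)(M+1)\rceil$. Then
$$r\le M+1,\qquad |G|\le N^{(1/2-\eta/4)r}\le n^{(1/2-a)r}. \tag{8}$$

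### 3. A group sum sees few directions

On one block, define $X_g=n^{-1/2}\sum_{i\le n}(g(z_i)-\mathbb Eg)$.

**Lemma 6.** *Let $T=\sum_{i\le n}\psi(z_i)$, where $\psi$ takes values in an abelian group $G$ satisfying (8). For any $g_1,\dots,g_r$ with $\|g_j\|_\infty\le1$, there is a unit vector $w$ such that*
$$\big\|\mathbb E[X_{\sum_jw_jg_j}\mid T]\big\|_2\le N^{-c_0},\qquad c_0=c_0(\eta)>0.$$

*Proof.* After centering and halving, assume $\mathbb Eg_j=0$. For each character $\chi$ of $G$, write
$$\chi(\psi(z))=\omega_\chi e^{ia_\chi(z)},\qquad|\omega_\chi|=1,\quad|a_\chi|\le\pi,\quad\mathbb Ee^{ia_\chi}=1-\epsilon_\chi\in[0,1].$$
Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, we have $\mathbb Ea_\chi^2\le5\epsilon_\chi$. Put
$$R=n^{a/4},\qquad\Gamma=\{\chi:\epsilon_\chi\le2R^2/n\},\qquad d_\chi=\sqrt n\,(\mathbb E a_\chi g_j)_{j\le r}.$$

*Step 1: the vectors $d_\chi$ for $\chi\in\Gamma$ lie near a hyperplane.* Take any $\chi_1,\dots,\chi_r\in\Gamma$. By (8) and the pigeonhole principle, $\prod_j\chi_j^{\mu_j}=1$ for some nonzero integer vector $\mu$ with $|\mu_j|\le n^{1/2-a}$.

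The function $u=\sum_j\mu_ja_{\chi_j}$ then takes values in one coset of $2\pi\mathbb Z$. So, for an independent token $z'$,
$$|\mathbb E\,ug_j|\le\mathbb E|u(z)-u(z')|\le\frac{\mathbb E(u(z)-u(z'))^2}{2\pi}\le\frac{4|\mu|_1^2R^2}n .$$
Hence $|\sum_j\mu_jd_{\chi_j}|\le4r^2n^{-a/2}|\mu|_2$. The matrix with columns $d_{\chi_j}$ therefore has least singular value at most $4r^2n^{-a/2}$.

Choose the $\chi_j$ to maximize its absolute determinant. If the maximum is zero, let $w$ be a unit vector orthogonal to all $d_\chi$ with $\chi\in\Gamma$. Otherwise let $w$ be its least left singular vector. In that case, by Cramer's rule, each such $d_\chi$ is a combination of the columns with coefficients in $[-1,1]$. In both cases $g=r^{-1/2}\sum_jw_jg_j$ satisfies
$$\|g\|_\infty\le1,\qquad\sqrt n\,|\mathbb E\,ga_\chi|\le4r^2n^{-a/2}\quad(\chi\in\Gamma). \tag{9}$$

*Step 2: tilting along $g$ is nearly invisible.* Let $H(T)=\operatorname{sign}\mathbb E[X_g\mid T]$. Expand $H=\sum_\chi\hat H(\chi)\chi$, where $|\hat H(\chi)|\le1$, and define
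$$F(s)=\mathbb E\Big[H(T)\prod_{i\le n}\Big(1+\frac{sg(z_i)}{\sqrt n}\Big)\Big]=\sum_\chi\hat H(\chi)\,\omega_\chi^n\Big(1-\epsilon_\chi+\frac{s\,\mathbb E\,ge^{ia_\chi}}{\sqrt n}\Big)^n .$$
For real $|s|\le R$ the product is a probability density, so $|F(s)|\le1$.

Now let $s$ be complex with $|s|\le R$.

- If $\chi\notin\Gamma$, then $|\mathbb E\,ge^{ia_\chi}|\le\sqrt{2\epsilon_\chi}$ and $R\sqrt{2\epsilon_\chi/n}\le\epsilon_\chi$. The last bracket has modulus at most $1$.
- If $\chi\in\Gamma$, then $|\mathbb E\,ge^{ia_\chi}|\le|\mathbb E\,ga_\chi|+5R^2/n$. By (9), the bracket has modulus at most $1+1/n$ for large $N$.

Thus $|F|\le e|G|$ on this disc. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $D=\lceil\log_2(e|G|)\rceil$ is within $1$ of $F$ on $|s|\le R/2$. It is therefore bounded by $2$ on $[-R/2,R/2]$. Bernstein's inequality for polynomials gives
$$\|\mathbb E[X_g\mid T]\|_1=F'(0)\le4D/R=n^{-a/4+o(1)}.$$
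Finally, use $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and $\mathbb EX_g^4\le3$. ∎

### 4. A conditional Gaussian coupling

Call a function of one block *light* if it is sub-Gaussian with variance proxy $N^{o(1)}$. By the inequalities of Hoeffding and Jensen, every conditional expectation of $X_g$ is light when $\|g\|_\infty\le N^{o(1)}$. Write $\mathsf S(h)=m^{-1/2}\sum_{i\le m}h(\text{block }i)$.

**Lemma 7.** *Let $T$ be a finite-valued statistic of a block, and let $\mathbf T$ list its values on the $m$ blocks. Let $h$ have $N^{o(1)}$ light coordinates, with $\mathbb E[h\mid T]=0$. There is a coupling of the context with $V\sim\mathcal N(0,\operatorname{Cov}h)$ in which $V$ is independent of $\mathbf T$ and $|\mathsf S(h)-V|$ is small w.o.p.*

*Proof.* Let $h'=h\mathbf 1[|h|\le m^{1/10}]$ and $h''=h'-\mathbb E[h'\mid T]$. Lightness gives $\mathbb E|h-h''|^2\le\exp(-m^{1/10})$. By Chebyshev's inequality, $\mathsf S(h-h'')$ is small w.o.p.

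Given $\mathbf T$, the summands of $\mathsf S(h'')$ are independent, centered and bounded by $2m^{-2/5}$. Let $\hat\Sigma$ be the conditional covariance of their sum. Apply Zaitsev's theorem for each value of $\mathbf T$. This gives a standard Gaussian $\zeta$, independent of $\mathbf T$, with $|\mathsf S(h'')-\hat\Sigma^{1/2}\zeta|\le m^{-1/5}$ w.o.p.

Each entry of $\hat\Sigma$ is an average of $m$ independent variables bounded by $4m^{1/5}$. By Hoeffding's inequality, $\|\hat\Sigma-\operatorname{Cov}h\|\le N^{o(1)}m^{-1/5}$ w.o.p. The square roots of these matrices then differ by at most $N^{o(1)}m^{-1/10}$. Since $|\zeta|\le m^{1/20}$ w.o.p., we may take $V=(\operatorname{Cov}h)^{1/2}\zeta$. ∎

### 5. From a modular network to a soft scheme

Fix a path in the network. Let $T_\ell$ collect one block's sums of the first $\ell$ embeddings on that path, with $T_0$ constant. Define the orthogonal martingale differences
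$$D_\ell g=\mathbb E[X_g\mid T_\ell]-\mathbb E[X_g\mid T_{\ell-1}]\quad(\ell\le L),\qquad D_{L+1}g=X_g-\mathbb E[X_g\mid T_L].$$
For $\ell\le L$, the operator $D_\ell$ is determined by the node reached before layer $\ell$.

**The measurements.** Let $\delta=N^{-c_0/2}$. The set $\{D_\ell g:\|g\|_\infty\le1\}$ is compact and finite-dimensional. Choose $k\ge0$ and members $h_1,\dots,h_k$ of this set that maximize $\operatorname{vol}(h_1,\dots,h_k)/\delta^k$, as in the usual construction of an Auerbach basis. Let $W_\ell$ be their span.

Deleting a member cannot improve the ratio. So each $h_j$ is at distance at least $\delta$ from the span of the others. If $k\ge r$, every unit combination of $r$ members would have norm at least $\delta/\sqrt r$, contradicting Lemma 6. Hence $k<r$.

Exchanging or adding a member cannot improve the ratio either. So every task satisfies
$$D_\ell f=\sum_jc_jh_j+e_\ell,\qquad|c_j|\le\kappa,\quad e_\ell\perp W_\ell,\quad\|e_\ell\|_2\le\kappa\delta. \tag{10}$$

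Identify $W_\ell$ isometrically with $\mathbb R^k$, and put $A_\ell g=P_{W_\ell}X_g$. The spaces $W_\ell$ along a path are orthogonal, so
$$|Ag|\le\|\mathbb E[X_g\mid T_L]\|_2\le\|g\|. \tag{11}$$

**The simulator.** At each node, fix the coupling of Lemma 7 for $T=T_{\ell-1}$ and $h=(h_j)$. The simulator holds fictitious block sums $\mathbf T_{\ell-1}$. In round $\ell$ it does the following:

1. It observes $O_\ell=A_\ell f+\zeta_\ell$ and sets $V_\ell=(\langle h_j,O_\ell\rangle)_j$.
2. It draws $\mathbf T_\ell$ from the coupling's conditional law given $(\mathbf T_{\ell-1},V_\ell)$.
3. It adds the new block sums and moves to the corresponding child.

These rules do not depend on $f$.

**Analysis under $p_0$.** Run the simulator on pure noise. Then $V_\ell$ has the Gaussian law required by the coupling, whatever the past. Reaching a node is an event determined by $\mathbf T_{\ell-1}$. By induction, the law of $(\mathbf T_\ell,V_\ell)$ on reaching a node is that node's coupling restricted to this event.

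Now fix $f$. For the analysis only, add a final step. Draw a fresh $V_{L+1}\sim\mathcal N(0,\|D_{L+1}f\|_2^2)$. Then draw the entire context given $(\mathbf T_L,V_{L+1})$, using Lemma 7 for $h=D_{L+1}f$. This context has law $p_0^{\otimes N}$, and the network run on it follows the simulated path.

By a union bound over nodes, all the couplings succeed w.o.p. Each $e_\ell$ in (10) is centered and light, with small variance. Lemma 7 with constant $T$ shows that $\mathsf S(e_\ell)$ is small w.o.p., again at all nodes. Since $\sum_jc_jh_j=A_\ell f$, we obtain w.o.p.
$$S_f=\sum_{\ell\le L+1}\mathsf S(D_\ell f)=\sum_{\ell\le L}\langle A_\ell f,O_\ell\rangle+V_{L+1}+\text{small}.$$
Orthogonality and (10) also give $\|f\|^2=|Af|^2+\|D_{L+1}f\|_2^2+\text{small}$. By (6), $\log\Lambda_f$ is w.o.p. within a small error of
$$\log\Lambda'=\sum_{\ell\le L}\Big(\langle A_\ell f,O_\ell\rangle-\tfrac12|A_\ell f|^2\Big)+V_{L+1}-\tfrac12\|D_{L+1}f\|_2^2 .$$

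**Change of measure.** Weighting this probability space by $\Lambda_f$ gives the law of the network's path under task $f$. Weighting by $\Lambda'$ gives the law of the simulator's path under $f$, because the factor involving $V_{L+1}$ has conditional mean one. The two laws differ in total variation by at most
$$\mathbb E(\Lambda_f-\Lambda')_+\le N^{-c}+e^{\kappa^2/2}\exp(-N^c/2),$$
which is small.

### 6. Reducing to $M$ measurements

The soft scheme may use up to $r-1$ rows in every round. We show that $M$ directions suffice in total. If a run has fewer than $r$ rows there is nothing to prove for that run.

Trim with $\gamma=N^{-c_0/(L+2)}$, and write $s_i$ for singular values. Let $v_1,\dots,v_r$ be the top left singular vectors of $A^\circ$. The functions $g_j=(A^\circ)^*v_j$ are bounded by $\sqrt L\gamma^{-L}$. By Lemma 6 and (11), some unit combination $g$ of them satisfies
$$s_r(A^\circ)^2\le|A^\circ g|=|Ag|\le\sqrt L\,\gamma^{-L}N^{-c_0}=\sqrt L\,\gamma^2 .$$
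By (7), for large $N$ we have $s_1(\tilde A)\le2$ and $s_r(\tilde A)\le\sqrt\gamma$.

Process the rows of $\tilde A$ in order. Keep a row if its distance from the span of the previously kept rows exceeds $2\gamma^{\eta/4}$. Otherwise replace it by its projection onto that span.

If $M+1$ rows were kept, their volume would exceed $(2\gamma^{\eta/4})^{M+1}$. But that volume is at most
$$\prod_{i\le M+1}s_i(\tilde A)\le2^{M+1}\gamma^{(M+2-r)/2}\le(2\gamma^{\eta/4})^{M+1},$$
because $M+2-r\ge\eta(M+1)/2$. So at most $M$ rows are kept.

The replacements change $\tilde A$ by a small amount in operator norm, and they use no information from later rounds. Dividing by $1+N^{-c}$ restores the norm constraint. Perturbation and dilation complete the proof of Theorem 3(a). ∎

### 7. From a scheme to a transformer

View the scheme as a soft scheme with at most $M$ rows. Trim with $\gamma=N^{-\eta/(16L)}$, subtract from each row its mean, and multiply by $1-\sqrt\gamma$. By (7), this is a small perturbation. Call the new operator $A$. Its rows are bounded by $H=2N^{\eta/16}$, and
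$$\tfrac12\sqrt\gamma\,I\preceq\Sigma:=I-AA^*\preceq I .$$
Pad each round to $M$ rows with zero rows, which cost no bits.

For each nonzero row $u$, the transformer uses the head $\lambda=\frac12+u/(2H)$ with $\lfloor\frac{1+\eta}2\log_2N\rfloor$ bits. This gives an estimate $\hat S_u$ within $N^{-\eta/4}$ of $S_u$. It passes $O=\hat S+C\zeta$ to the scheme's rules, where $C$ is the Cholesky factor of $\Sigma$ and $\zeta$ is a Gaussian seed.

A value $y$ of $O$ determines $A$ and $C$, and the map $\zeta\mapsto O$ is triangular. Let $\phi_\Sigma$ denote the $\mathcal N(0,\Sigma)$ density. Under task $f$, the density of $O$ at $y$ is therefore
$$q(y)=\mathbb E\big[\Lambda_f\,\phi_\Sigma(y-\hat S)\big],$$
with the rows frozen at those determined by $y$. The soft scheme's density at $y$ is
$$\phi_I(y-Af)=\mathbb E\big[e^{\langle f,\xi\rangle-\|f\|^2/2}\,\phi_\Sigma(y-A\xi)\big]. \tag{12}$$

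For these frozen rows, Zaitsev's theorem couples $((S_u)_u,S_f)$ with $(A\xi,\langle f,\xi\rangle)$ to within $N^{-1/4}$ w.o.p. Suppose that the coupling succeeds, that the expansion in (6) holds, and that $|y-A\xi|\le N^{\eta/8}$. The logarithms of the two Gaussian kernels then differ by at most
$$\|\Sigma^{-1}\|\,N^{\eta/8-\eta/4+o(1)}\le N^{-3\eta/32+o(1)}.$$
So the two integrands agree up to a factor $1\pm N^{-c}$.

The complementary event contributes at most $\exp(-N^c)$ to (12). This follows from Cauchy–Schwarz and the bound $\phi_\Sigma(x)\le\exp(N^{o(1)}-|x|^2/2)$. Hence
$$q(y)\ge(1-N^{-c})\,\phi_I(y-Af)-\exp(-N^c).$$
The ball $|y|\le\kappa+\sqrt{LM}+\log N$ has volume at most $\exp(N^{o(1)})$ and carries all but a small part of the soft scheme's mass. Integrating over it proves Theorem 3(b). ∎

## Appendix C: Smooth models and the two priors

### 1. Reduction to weak tasks

Let $(p_t)_{t\in\mathbb R^K}$ be a fixed model that is differentiable in quadratic mean at $0$, with score $s$ and identity Fisher information [13]. Fix $\tau$, and draw tokens from $p_{\theta/(\tau\sqrt N)}$. The map $\theta\mapsto\theta^\top s$ embeds $\mathbb R^K$ isometrically in $\mathcal H$. The regression limit of [1] has this form, with tokens $(x,y/\sigma)$ and score $xy/\sigma$.

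Let $f$ be $\theta^\top s/\tau$, truncated at $\log N$ and recentered. Then $\|f-\theta^\top s/\tau\|\to0$, and the Hellinger distance between the token law and $(1+f/\sqrt N)p_0$ is $o(N^{-1/2})$. Both the context law and the Gaussian experiment therefore change by $o(1)$ in total variation, uniformly over bounded sets of $\theta$. So (2) holds for such models.

### 2. Proof of Corollary 4

For any scheme, the posterior is Gaussian with covariance at most $C_0$. By Gaussian conditioning, as in [1], its trace is
$$\operatorname{Tr}C_0-\operatorname{Tr}\big[PC_0^2(C_0+\tau^2I)^{-1}\big]$$
for an orthogonal projection $P$ of rank at most $M$. This is at least the stated value. Measuring the top eigenvectors in one round attains it.

It remains to handle the unbounded loss. For the lower bound, cap the loss at $C$ and apply (2). By Anderson's lemma the posterior mean remains optimal, and the cap lowers its loss by $O(1/C)$, uniformly over schemes. For the upper bound, project the estimate onto a large ball. The loss is then uniformly integrable, so it converges under simulation. Let the cap and the radius tend to infinity. ∎

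### 3. Proof of Corollary 5

Estimates may be confined to the unit ball, so the loss is bounded and (2) reduces the claim to schemes. Fix a small $\epsilon>0$, and let $m_\ell^\pm=\lfloor(1\pm\epsilon)(1-q^\ell)m^\star\rfloor$. The identity $(1-q)\log2=q\log(1/\alpha)$ gives
$$\alpha^{m_\ell^\pm}\,2^{-(m_\ell^\pm-m_{\ell-1}^\pm)}\asymp\tau^{2(1\pm\epsilon)}. \tag{13}$$

*Upper bound.* Suppose the first $m^-_{\ell-1}$ spins are known. For each level $m$ with $m^-_{\ell-1}\le m<m^-_\ell$, measure the normalized sum of the coordinates at that level below the current node. By (13), its mean is $s_{m+1}$ times an amplitude of order at least $\tau^{1-\epsilon}$.

All signs are therefore read correctly, except with probability smaller than any power of $\tau$. The scheme uses $m_L^-\le M$ measurements and has loss $O(\alpha^{m_L^-})$.

*Lower bound.* Let $Z_\ell$ be the first $m_\ell^+$ spins. For small $\epsilon$ we have $m_L^+<h$. The matrix $\Sigma_\ell$ is diagonal, and by (13) its largest entry is $O(\tau^{2+2\epsilon})$. Thus $v/\tau^2\to0$.

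By (3), up to $o(1)$ in total variation the output is independent of the next spin given $Z_L$. With probability at least $\frac12-o(1)$, the loss is then at least $\kappa_0^2\alpha^{m_L^+}$. Letting $\epsilon\to0$ completes the proof. ∎
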